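# The best worst-case Frobenius error of seven-product recursion has order $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a recursion built on $2\times2$ formulas with seven products can be. Accuracy is measured by the least $e$ such that the Frobenius error on $n\times n$ matrices, $n=2^\ell$, is at most $e\,\varepsilon\|A\|_F\|B\|_F$ to first order, for all inputs and all rounding errors allowed by the standard model. Coefficients are real and independent of the input, and there is no padding.

First, a recursion that uses one formula per level has $e\ge n^{\log_27-1/2}\approx n^{2.307}$, and the formula of Dumas, Pernet and Sedoglavic attains this order. Second, if each call may exchange and negate block rows and columns in its own way, the same formula reaches $e=O(n^{3/2})$, and no seven-product recursion has $e<n^{3/2}$. Strassen's original formula comes within a factor $O(\log^2n)$. Third, for every subcubic square formula, the best exponent reachable by orthogonal changes of basis of its Kronecker powers is set by the norm of its largest term. The growth factor, in contrast, is the sum of the norms of all terms.

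## 1 Introduction

Strassen's formula [17] multiplies $2\times2$ matrices with seven products, and de Groote [11] showed that every other such formula is obtained from it by changes of basis, called isotropies. These formulas are not equally accurate [2]. Dumas, Pernet and Sedoglavic [8] found one whose Frobenius growth factor is $2\sqrt2+16/\sqrt3\approx12.066$. Xie et al. [19] have since proved that this value is the minimum.

The growth factor gives only an upper bound on the error, here $e=O(n^{3.593})$. We study the error constant $e$ itself, in the worst case of the standard rounding model.

The minimization in [8] sets aside the orthogonal isotropies, because they do not change the growth factor. We show that they do change the exponent of $e$, provided that they vary among the calls of a level. Signed permutations are enough, and they require no addition or multiplication.

The reason is that when all calls of a level use the same formula, one input can be bad for all of them at once. There are $7^\ell$ products but only $2\cdot4^\ell$ input entries, so well-chosen variants prevent this. We choose them with the theorem that solved the Kadison–Singer problem [15, 3, 5]. Random choices lose only logarithmic factors. Table 1 gives the resulting exponents.

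| Formula | Growth factor bound | Same formula at every call | Best signed variants |
|---|---|---|---|
| Winograd | 4.158 | $\ge3.32$ | $\log_2\sqrt{27}\approx2.377$ |
| Strassen | 3.890 | $\ge2.307$ | $3/2$ |
| Powers of two [8] | 3.609 | $\ge2.307$ | $3/2$ |
| Least growth factor [8] | 3.593 | $\log_27-\frac12\approx2.307$ | $3/2$ |

*Table 1: Exponent of $n$ in the error constant $e$. The last two columns are proved here.*

Varying the formula between calls is not a new idea. Castrapel and Gustafson [4], D'Alberto [6] and Ballard et al. [1] use it to spread max-norm error over the output entries. Malik and Becker [14] randomize signs and permutations and observe smaller errors, and sign variants are compared experimentally in [20]. To our knowledge, it had not been shown that signed variants lower the exponent of the worst-case Frobenius error, and the optimal exponent was not known.

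Section 2 fixes the notation. Section 3 bounds $e$ on both sides by a trilinear quantity. Section 4 proves the lower bounds and Section 5 the matching upper bounds. Section 6 treats random choices and the leading term of the cost. Three auxiliary lemmas are proved in Appendix A.

## 2 Recursions seen as tensor decompositions

All matrices are real. We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, and $\|X\|$ for the Frobenius norm. The operator norm is $\|\cdot\|_{\rm op}$, and $\bar X=X/\|X\|$.

**Definition 1.** A *formula* of size $k$ and length $r$ is a list $\mathcal T=(L_i,R_i,P_i)_{i=1}^r$ of triples of nonzero $k\times k$ matrices such that
$$\operatorname{tr}(ABC)=\sum_{i=1}^r\langle L_i,A\rangle\langle R_i,B\rangle\langle P_i,C\rangle\quad\text{for all }A,B,C.\tag{1}$$
Equivalently, $AB=\sum_i\langle L_i,A\rangle\langle R_i,B\rangle P_i^{\mathsf T}$. The *weight* of term $i$ is $m_i=\|L_i\|\|R_i\|\|P_i\|$, and we set
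$$\gamma=\sum_i m_i,\qquad \Phi=\sum_i m_i^2,\qquad M=\max_i m_i .$$

Here $\gamma$ is the growth factor of [7], written $\gamma_{2,1}$ in [8], and $\Phi$ is the mean-square criterion of [19]. Summing (1) over the triples of matrix units $(E_{ab},E_{bc},E_{ca})$ gives $k^3=\sum_i\operatorname{tr}(L_iR_iP_i)\le rM$. Hence $M>1$ whenever $r<k^3$.

Invertible matrices $U,V,W$ define an *isotropy*, which maps formulas to formulas:
$$(L_i,R_i,P_i)\longmapsto(UL_iV^{-1},\;VR_iW^{-1},\;WP_iU^{-1}).\tag{2}$$
The image is an *orthogonal variant* if $U,V,W$ are orthogonal, and a *signed variant* if they are signed permutation matrices. Both preserve the weights. To run a signed variant, one applies the original program to $U^{\mathsf T}AV$ and $V^{\mathsf T}BW$ and replaces its result $X$ by $UXW^{\mathsf T}$. This only exchanges and negates blocks.

Take three distinct lines through the origin of $\mathbb R^2$, and let $\Pi_{ab}$ be the projection onto line $a$ along line $b$. Consider
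$$I\otimes I\otimes I-\sum_{\{a,b,c\}=\{1,2,3\}}\Pi_{ab}\otimes\Pi_{ca}\otimes\Pi_{bc},\tag{3}$$
where the sum runs over the six orderings. For the directions $(1,0),(0,1),(1,-1)$ this is Strassen's formula. Any other triple of lines gives its image under an isotropy with $U=V=W$. The first term has weight $2\sqrt2$, and the other six have a common weight. We use three instances.

| Formula | Lines | Common weight | $\Phi$ |
|---|---|---|---|
| $\mathcal S$ | $(1,0),(0,1),(1,-1)$ | $2$ | $32$ |
| $\mathcal B$ | $(0,1),(1,\frac12),(1,-\frac12)$ | $25/16$ | $2899/128$ |
| $\mathcal D$ | mutual angles $\pi/3$ | $8/(3\sqrt3)$ | $200/9$ |

All three have $M=2\sqrt2$. Up to orthogonal variants, $\mathcal B$ is the power-of-two formula of [8] and $\mathcal D$ is their formula of least growth factor; see also [10]. Winograd's variant has weights $1,2,2,2,\sqrt8,\sqrt8,\sqrt{27}$, so $M=\sqrt{27}$ and $\Phi=56$.

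**Theorem 2** (de Groote [11, Theorem 0.1]). *Every formula of size $2$ and length $7$ is the image of $\mathcal S$ under an isotropy, up to reordering the terms and rescaling the factors of each term by scalars with product $1$.*

In particular, every such formula has a term with $L_iR_iP_i=I$. We call it the *central term*.

**Definition 3.** A *recursion* $\mathcal A$ of depth $\ell$ assigns a formula $\mathcal T^v=(L^v_i,R^v_i,P^v_i)_i$ of size $k$ and length $r$ to every word $v$ over $\{1,\dots,r\}$ of length $|v|<\ell$. It multiplies matrices of order $n=k^\ell$. Call $v$ applies $\mathcal T^v$ to its blocks and passes its $i$th product to call $vi$. The calls with $|v|=\ell$ multiply scalars.

The recursion is *uniform* if $\mathcal T^v$ depends only on $|v|$. It is a *signed recursion on $\mathcal T$* if every $\mathcal T^v$ is a signed variant of $\mathcal T$. It is a *seven-product recursion* if $(k,r)=(2,7)$.

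Put $L_\emptyset=1$ and $L_{vi}=L_v\otimes L_i^v$, and define $R_v$ and $P_v$ likewise. The first $d$ levels of $\mathcal A$ form a formula $\mathcal A_d=(L_v,R_v,P_v)_{|v|=d}$ of size $k^d$. Its weight $m_v$ is the product of the weights met along $v$.

## 3 A two-sided accuracy bound

We use the standard model [13]. Each arithmetic operation returns its exact result times $1+\delta$, where the only constraint is $|\delta|\le\varepsilon$. Sign changes are exact. The linear maps of a formula are evaluated by linear straight-line programs, applied entrywise to the blocks.

The *error constant* $e(\mathcal A)$ is the least $e$ such that the output error $\Delta$ satisfies
$$\|\Delta\|\le\bigl(e\,\varepsilon+O(\varepsilon^2)\bigr)\|A\|\|B\|$$
for all $A$, $B$ and all admissible $\delta$'s. As usual, the second-order term may depend on $n$.

A linear program applied entrywise has first-order error at most a constant times $\varepsilon$ times the norm of its input, whatever the block size. The Frobenius norm is also submultiplicative. So a call with operands $X,Y$ and exact subcalls commits a first-order error of norm at most $c\,\varepsilon\|X\|\|Y\|$, where $c$ depends only on its programs. We call $c$ a *local constant* of the call. For a scalar product we can take $c=1$.

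**Definition 4.** For a formula $\mathcal T$, let
$$\kappa(\mathcal T)=\max_{\|A\|=\|B\|=\|C\|=1}\ \sum_i\bigl|\langle L_i,A\rangle\langle R_i,B\rangle\langle P_i,C\rangle\bigr| .$$

Clearly $M\le\kappa\le\gamma$. The growth factor maximizes each summand separately, whereas $\kappa$ uses the same $A,B,C$ in all of them.

**Theorem 5.** *If $c$ is a local constant for every call of a recursion $\mathcal A$ of depth $\ell$, then*
$$\kappa(\mathcal A_\ell)\le e(\mathcal A)\le2c\sum_{d=0}^{\ell}\kappa(\mathcal A_d).$$
*The upper bound remains valid if the calls at depth $\ell$ multiply blocks by a routine with error constant at most $c$.*

*Proof.* For the lower bound, take $A,B,C$ attaining $\kappa(\mathcal A_\ell)$, and let only the scalar products be inexact. Then
$$\Delta=\sum_{|v|=\ell}\delta_v\langle L_v,A\rangle\langle R_v,B\rangle P_v^{\mathsf T}.$$
A suitable choice of $\delta_v=\pm\varepsilon$ gives $\|\Delta\|\ge\operatorname{tr}(\Delta C)=\varepsilon\kappa(\mathcal A_\ell)$.

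For the upper bound, the first-order part of $\Delta$ is the sum of the contributions of the calls, each computed with all other calls exact. Fix a level $d$ and a matrix $C$, and cut $A,B,C$ into $k^d\times k^d$ arrays of blocks. For $|v|=d$, put $A_v=\sum_{a,b}(L_v)_{ab}A_{ab}$, and define $B_v$ and $C_v$ from $R_v$ and $P_v$ in the same way.

Call $v$ receives $A_v$ and $B_v$. It commits an error $E_v$ with $\|E_v\|\le c\varepsilon\|A_v\|\|B_v\|$, which reaches the output as $P_v^{\mathsf T}\otimes E_v$. The contribution of level $d$ to $\operatorname{tr}(\Delta C)$ is therefore
$$\sum_{|v|=d}\operatorname{tr}(E_vC_v)\le c\varepsilon\sum_{|v|=d}\|A_v\|\|B_v\|\|C_v\|.$$

Let $G$ be a block of independent standard Gaussian entries, and let $A'=(\langle A_{ab},G\rangle)_{a,b}$. Then $\mathbb E|\langle L_v,A'\rangle|=\sqrt{2/\pi}\,\|A_v\|$ and $\mathbb E\|A'\|\le\|A\|$. Define $B'$ and $C'$ with two further independent Gaussian blocks. Applying Definition 4 to $A',B',C'$ and taking expectations gives
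$$\sum_{|v|=d}\|A_v\|\|B_v\|\|C_v\|\le(\pi/2)^{3/2}\kappa(\mathcal A_d)\|A\|\|B\|\|C\|.$$
Since $(\pi/2)^{3/2}<2$, summing over $d$ and maximizing over unit $C$ proves the claim. ∎

The upper bound uses the fact that subcalls compute matrix products, as do the analyses in [8, 9, 13]. Replacing $\kappa(\mathcal A_d)$ by $\gamma^d$ gives the growth factor column of Table 1.

## 4 Lower bounds along the orbit

The inequality of arithmetic and geometric means gives $\|X\|^2\ge n|\det X|^{2/n}$ for $X$ of order $n$. Hence
$$LRP=I_n\quad\Longrightarrow\quad\|L\|\|R\|\|P\|\ge n^{3/2}.\tag{4}$$

**Theorem 6.** *Every seven-product recursion has $e\ge n^{3/2}$.*

*Proof.* Follow the central term at every call. The resulting word $v$ has $L_vR_vP_v=I_n$. By Theorem 5 and (4), $e\ge\kappa(\mathcal A_\ell)\ge m_v\ge n^{3/2}$. ∎

The relation $LRP=I$ is preserved by (2). So the bound also holds if each call may apply a fixed isotropy of the full order of its operands.

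Uniform recursions are much further from this bound. To find their optimum, define for a list of matrices
$$\Lambda(X_i)=\max_{\|A\|=1}\sum_i|\langle X_i,A\rangle|^3 .$$

**Lemma 7.** *For $\mathcal D$, the list formed by $I$ and the six $\Pi_{ab}$ has $\Lambda\le7/\sqrt2$.*

The proof is a short computation, given in Appendix A.1.

**Theorem 8.** *Every uniform seven-product recursion has*
$$e\ge(7/\sqrt2)^\ell=n^{\log_27-1/2}.$$
*The recursion that uses $\mathcal D$ at every call has $\kappa(\mathcal A_\ell)=(7/\sqrt2)^\ell$ and $e=\Theta(n^{\log_27-1/2})$.*

*Proof.* Let $(L,R,P)$ be the central term of a seven-product formula $\mathcal T$. By (4), its weight $m$ is at least $2\sqrt2$. Evaluate (1) at $(\bar L,\bar R,\bar P)$. The left side is $2/m$ and the central summand is $m$, so the six others add up to $2/m-m$. Thus
$$\kappa(\mathcal T)\ge2m-2/m\ge7/\sqrt2 .$$
In a uniform recursion, $\mathcal A_\ell$ is a Kronecker product of $\ell$ such formulas. On Kronecker products of the test matrices, the sum in Definition 4 factors. This proves the lower bound.

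For the upper bound, we check that $\Lambda$ is submultiplicative. Cut a unit matrix $A$ into blocks $A_{ab}$ of the size of the $Y_j$. Then
$$\sum_{i,j}|\langle X_i\otimes Y_j,A\rangle|^3\le\Lambda(X_i)\sum_j\Bigl(\sum_{a,b}\langle Y_j,A_{ab}\rangle^2\Bigr)^{3/2}.\tag{5}$$
By the triangle inequality in $\ell_{3/2}$, the last sum over $j$ is at most
$$\Bigl(\sum_{a,b}\Lambda(Y_j)^{2/3}\|A_{ab}\|^2\Bigr)^{3/2}=\Lambda(Y_j).$$
Up to signs and order, each of the three factor lists of $\mathcal D$ is the list of Lemma 7. So each factor list of $\mathcal A_d$ has $\Lambda\le(7/\sqrt2)^d$. Hölder's inequality gives $\kappa(\mathcal A_d)\le(7/\sqrt2)^d$, and Theorem 5 concludes. ∎

**Remark 9.** Uniform recursions miss the exponent $3/2$ even when the rounding errors are random. Suppose that only the scalar products are inexact, with independent centered $\delta_v$ of variance $\sigma^2$. At the test matrices above, the squares of the seven summands of (1) add up to at least $m^2+(m-2/m)^2/6\ge35/4$. On their Kronecker products,
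$$\mathbb E\|\Delta\|^2\ge\mathbb E\operatorname{tr}(\Delta C)^2\ge\sigma^2(35/4)^\ell .$$
The root-mean-square error is thus at least $\sigma n^{1.56}$.

## 5 Matching upper bounds

### 5.1 Signed variants

For a matrix $X$, let $[X]$ be the positive semidefinite operator $Y\mapsto\langle X,Y\rangle X$. Its trace is $\|X\|^2$, and $[X\otimes X']=[X]\otimes[X']$.

**Lemma 10.** *Let $U,V,W$ be independent, uniformly distributed signed permutation matrices of order $k$. For $L,R,P$ of norm one,*
$$\mathbb E\,[WPU^{\mathsf T}]=k^{-2}I,\qquad \mathbb E\,\bigl([ULV^{\mathsf T}]\otimes[VRW^{\mathsf T}]\bigr)\preceq k^{-3}I .$$

*Proof.* We have $\mathbb E\,U_{ab}U_{a'b'}=1/k$ if $(a,b)=(a',b')$, and $0$ otherwise. The same holds for $V$ and $W$. This gives the first identity, and also $\mathbb E[ULV^{\mathsf T}]=k^{-2}I$.

For fixed $V$ and any $Y$, it also gives
$$\mathbb E_W\langle VRW^{\mathsf T},Y\rangle^2=\|Y^{\mathsf T}VR\|^2/k\le\|Y\|^2/k,$$
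that is, $\mathbb E_W[VRW^{\mathsf T}]\preceq I/k$. The factor $[ULV^{\mathsf T}]$ does not involve $W$. Averaging first over $W$ and then over $U,V$ proves the second claim. ∎

We use the theorem of Marcus, Spielman and Srivastava [15] in the form for arbitrary ranks, due to Cohen [5] and Brändén [3, Theorem 6.1 and Eq. (1.8)].

**Theorem 11** ([15, 3, 5]). *Let $X_1,\dots,X_q$ be independent random positive semidefinite matrices, each taking finitely many values. If $\sum_j\mathbb EX_j\preceq aI$ and $\operatorname{tr}X_j\le b$ for all $j$, then with positive probability*
$$\Bigl\|\sum_jX_j\Bigr\|_{\rm op}\le(\sqrt a+\sqrt b)^2 .$$

The usual statement assumes $\sum_j\mathbb EX_j=I$. The one above follows by adding deterministic summands of trace at most $b$ and dividing by $a$.

**Theorem 12.** *Let $\mathcal T$ be a formula of size $k$ and length $r$, and put*
$$\mu=\max\Bigl(\frac r{k^3},\ \frac{\Phi}{k^2M^2}\Bigr).$$
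*For every $\ell$, there is a signed recursion on $\mathcal T$ of depth $\ell$ such that*
$$\kappa(\mathcal A_d)\le2r\Bigl(\sum_{j=0}^d\mu^{j/2}\Bigr)^2M^d\qquad(0\le d\le\ell).$$

*Proof.* We attach two operators to level $d$ of a signed recursion:
$$K_d=\sum_{|v|=d}[\bar L_v]\otimes[\bar R_v],\qquad F_d=\sum_{|v|=d}\frac{m_v^2}{M^{2d}}\,[\bar P_v].$$
Let $\lambda_d=\|K_d\oplus F_d\|_{\rm op}$, so that $\lambda_0=1$. For unit $A,B,C$, the Cauchy–Schwarz inequality gives
$$\sum_{|v|=d}m_v\bigl|\langle\bar L_v,A\rangle\langle\bar R_v,B\rangle\langle\bar P_v,C\rangle\bigr|\le M^d\,\langle A\otimes B,K_d(A\otimes B)\rangle^{1/2}\,\langle C,F_dC\rangle^{1/2}.$$
Hence
$$\kappa(\mathcal A_d)\le\lambda_dM^d.\tag{6}$$

We choose the variants level by level. Suppose that those with $|v|<d$ are fixed. For each $v$ of length $d$, draw $\mathcal T^v$ independently, with $U,V,W$ as in Lemma 10. Put
$$K^v=\sum_{i=1}^r[\bar L^v_i]\otimes[\bar R^v_i],\qquad F^v=\sum_{i=1}^r\frac{m_i^2}{M^2}\,[\bar P^v_i].$$
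After a fixed reordering of tensor factors, $K_{d+1}\oplus F_{d+1}=\sum_{|v|=d}X_v$, where
$$X_v=\Bigl([\bar L_v]\otimes[\bar R_v]\otimes K^v\Bigr)\oplus\Bigl(\frac{m_v^2}{M^{2d}}\,[\bar P_v]\otimes F^v\Bigr).$$
The $X_v$ are independent, positive semidefinite and finitely supported.

By Lemma 10, $\mathbb EK^v\preceq(r/k^3)I$ and $\mathbb EF^v=\Phi/(k^2M^2)\,I$. Moreover $m_v\le M^d$, and both $K^v$ and $F^v$ have trace at most $r$. Therefore
$$\sum_{|v|=d}\mathbb EX_v\preceq\mu\lambda_dI,\qquad\operatorname{tr}X_v\le2r.\tag{7}$$
Theorem 11 provides a choice of variants for which
$$\sqrt{\lambda_{d+1}}\le\sqrt\mu\,\sqrt{\lambda_d}+\sqrt{2r}.$$
By induction, $\sqrt{\lambda_d}\le\sqrt{2r}\sum_{j\le d}\mu^{j/2}$, and (6) concludes. ∎

Operator norms of the three coefficient matrices appear in the round-off analysis of [16]. Here the two input factors are kept together in $K_d$. This produces the ratio $r/k^3$, which is below $1$ exactly when the formula is subcubic.

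**Corollary 13.** *The least error constant of a seven-product recursion is $\Theta(n^{3/2})$. This order is attained by signed recursions on $\mathcal D$ and on $\mathcal B$. Some signed recursion on Strassen's formula $\mathcal S$ has $e=O(n^{3/2}\log^2n)$. The best signed recursion on Winograd's variant has $e=\Theta(n^{\log_2\sqrt{27}})$.*

*Proof.* For $\mathcal D$, $\mathcal B$ and $\mathcal S$ we have $M^\ell=n^{3/2}$ and $k^2M^2=32$. So $\mu=7/8$ for $\mathcal D$ and $\mathcal B$, and $\mu=1$ for $\mathcal S$. Winograd's variant has $\mu=7/8$. All signed variants of a formula share a local constant, so Theorems 12 and 5 give the upper bounds. The lower bounds are Theorem 6 and, for Winograd's variant, $e\ge\kappa(\mathcal A_\ell)\ge M^\ell$. ∎

Since $\mathcal B$ attains the optimal order, irrational coefficients are not needed for it.

### 5.2 Arbitrary subcubic formulas

Theorem 12 reaches the rate $M^\ell$ only when $\Phi\le k^2M^2$. This condition can be dropped if we allow orthogonal variants that act on a bounded number of levels at once. We need two lemmas, proved in Appendices A.2 and A.3.

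**Lemma 14.** *For every $N$, there is a finitely supported probability law on the orthogonal matrices of order $N$ such that independent $U,V$ with this law satisfy*
$$\mathbb E\langle ULV^{\mathsf T},A\rangle^4\le27N^{-4}\|L\|^4\|A\|^4\quad\text{for all }L,A.$$

**Lemma 15.** *Let $\mathcal U$ be a finite set of unit vectors of a Euclidean space. Let $S_1,\dots,S_q$ be independent random lists, each of $b$ elements of $\mathcal U$, and put $f(A)=\sum_j\sum_{u\in S_j}|\langle u,A\rangle|^3$. With probability greater than $2/3$,*
$$\max_{\|A\|=1}f(A)\le500\max_{\|A\|=1}\mathbb Ef(A)+216\,b\log(2|\mathcal U|+1).$$

Lemma 15 is a coarse sampling inequality of the kind proved by Guédon and Rudelson [12].

**Theorem 16.** *Let $\mathcal T$ be a formula of size $k$ and length $r<k^3$, with largest weight $M$.*

1. *Every recursion made of orthogonal variants of a Kronecker power $\mathcal T^{\otimes h}$ has $e\ge n^{\log_kM}$.*
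2. *There are an integer $h$ and a finite set of orthogonal variants of $\mathcal T^{\otimes h}$ from which one can build, for every $n=k^{h\ell}$, a recursion with $e=O(n^{\log_kM}\log n)$.*

*These recursions use $n^{\log_kr}$ scalar products, as does the uniform recursion on $\mathcal T$.*

*Proof.* Orthogonal variants preserve weights, so $\mathcal A_d$ has largest weight $M^{hd}$. With Theorem 5, this proves the first part.

For the second, choose $h$ such that $6000\,(r/k^3)^h\le1/2$. Put $N=k^h$ and $b=r^h$, and write $(L_i,R_i,P_i)_{i\le b}$ for the terms of $\mathcal T^{\otimes h}$. Let $\Lambda_d$ be the largest of the values of $\Lambda$ on the three normalized lists $(\bar L_v)$, $(\bar R_v)$, $(\bar P_v)$ with $|v|=d$. Then $\Lambda_0=1$, and Hölder's inequality gives $\kappa(\mathcal A_d)\le M^{hd}\Lambda_d$.

Suppose that the variants with $|v|<d$ are fixed. For each $v$ of length $d$, draw $U,V,W$ independently from the law of Lemma 14. Take $S_v=(\bar L_{vi})_{i\le b}$ in Lemma 15. All calls draw from the same law, so $\mathbb Ef(A)$ is unchanged if they share a single draw. For unit $A$, cut into blocks of order $N$, inequality (5) then gives
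$$\mathbb Ef(A)\le\Lambda_d\sum_{i=1}^b\mathbb E\,Q_i^{3/2},\qquad Q_i=\sum_{s,t}\langle U\bar L_iV^{\mathsf T},A_{st}\rangle^2 .$$
By Lemma 14 and the triangle inequality in $L^2$, $\mathbb EQ_i^2\le27N^{-4}$. Hence $\mathbb EQ_i^{3/2}\le12N^{-3}$, and
$$\mathbb Ef(A)\le12\,(r/k^3)^h\Lambda_d .$$

The vectors $\bar L_{vi}$ range over a set $\mathcal U$ of size $O(b^{d+1})$, because the law is finitely supported. The same argument applies to $(\bar R_{vi})$ and $(\bar P_{vi})$. The three conclusions of Lemma 15 hold together with positive probability, so some choice of variants satisfies
$$\Lambda_{d+1}\le\tfrac12\Lambda_d+O(d+1).$$
Thus $\Lambda_d=O(d+1)$. Only finitely many formulas occur, so they have a common local constant. Since $M>1$, Theorem 5 gives $e=O(\ell M^{h\ell})$. ∎

For this notion of accuracy, the quantity to minimize along the orbit of a subcubic square formula is therefore $M$ rather than $\gamma$.

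## 6 Towards implementations

### 6.1 Drawing the signs at random

The proof of Theorem 12 shows that good variants exist. Drawing them at random is almost as good.

**Proposition 17.** *Let $\mathcal T$ be a formula with $r<k^3$ and $\mu\le1$. Draw the signed permutations of all calls independently and uniformly. With probability at least $1-1/n$, the resulting recursion has $e=O(M^\ell\log n)$ if $\mu<1$, and $e=O(M^\ell\log^3n)$ if $\mu=1$.*

The probability refers only to the choice of the algorithm. A successful draw is accurate for all inputs and all admissible rounding errors.

*Proof.* We use the matrix Chernoff bound [18, Section 5]. Let $X_j$ be independent positive semidefinite matrices of order $D$, with $\|X_j\|_{\rm op}\le b$ and $\sum_j\mathbb EX_j\preceq aI$. For every $\theta>0$,
$$\Pr\Bigl(\Bigl\|\sum_jX_j\Bigr\|_{\rm op}\ge t\Bigr)\le D\exp\Bigl(\frac{(\exp\theta-1)a-\theta t}{b}\Bigr).$$
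For $\theta\le1$ we have $\exp\theta-1\le\theta(1+\theta)$. Apply the bound to (7), conditionally on the earlier levels, with $D\le2n^4$. Except with probability $1/(\ell n)$,
$$\lambda_{d+1}\le(1+\theta)\mu\lambda_d+\frac{2r}{\theta}\log(2\ell n^5).$$
With probability at least $1-1/n$, this holds for all $d<\ell$.

If $\mu<1$, fix $\theta$ with $(1+\theta)\mu<1$, which gives $\lambda_d=O(\log n)$. If $\mu=1$, take $\theta=1/\ell$, which gives $\lambda_d=O(\ell^2\log n)$. Inequality (6) and Theorem 5 conclude. ∎

### 6.2 The leading term of the cost

The alternative basis method of Karstadt and Schwartz [22], also used in [8], multiplies matrices of order $2^h$ in $5\cdot7^h+O(h4^h)$ operations. It relies on a uniform recursion, but it is enough to use it near the leaves.

**Corollary 18.** *For every $\eta>0$ and all sufficiently large $n=2^\ell$, there is an algorithm with $7^\ell$ scalar products and at most $(5+\eta)n^{\log_27}$ operations whose error constant is $O_\eta(n^{3/2})$.*

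*Proof.* Run the signed recursion on $\mathcal B$ given by Theorem 12 for $\ell-h$ levels. Multiply the remaining blocks by the alternative basis method. The upper levels cost $O(7^{\ell-h}4^h)$, so the total is
$$7^\ell\bigl(5+O(h(4/7)^h)\bigr).$$
Fix $h$ large enough in terms of $\eta$. The routine at the leaves then has a fixed error constant, and Theorem 5 applies. ∎

## 7 Conclusion and future work

In the standard model, the optimal worst-case Frobenius error of seven-product recursion has order $n^{\log_27-1/2}$ with one formula per level, and $n^{3/2}$ in general. The whole gain comes from isotropies that leave the growth factor unchanged.

The constants have not been optimized. For $\mathcal D$, the bound of Theorem 12 falls below the uniform value $(7/\sqrt2)^\ell$ only from $\ell=13$ on, and we report no experiments. It would be useful to find the best variants at small depth, and an explicit rule for choosing them at every depth. We also do not know whether the logarithmic factors for Strassen's formula and in Theorem 16 are necessary.

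The lower bounds concern the errors that the model permits, rather than a particular rounding rule. They do not cover padding or coefficients that depend on the input.

## A Supplementary proofs

### A.1 Proof of Lemma 7

Choose unit vectors $u_1,u_2,u_3$ on the three lines, at mutual angles $2\pi/3$, and let $J$ be the rotation by $\pi/2$. Then
$$\Pi_{ab}=\frac{u_a(Ju_b)^{\mathsf T}}{\langle Ju_b,u_a\rangle},\qquad\operatorname{tr}\Pi_{ab}=1,\qquad\Pi_{ab}+\Pi_{ba}=I .$$
The matrices $\Pi_{12},\Pi_{23},\Pi_{31}$ have squared norm $4/3$ and mutual inner products $1/3$. Subtracting $I/2$ from each gives traceless matrices $Z_1,Z_2,Z_3$. Their Gram matrix has $5/6$ on the diagonal and $-1/6$ elsewhere, so its operator norm is $1$.

Let $\|A\|=1$. Put $t=\operatorname{tr}(A)/2$, $s_j=\langle Z_j,A\rangle$ and $S=\sum_js_j^2$. Then $S\le\|A-tI\|^2=1-2t^2$.

The seven linear forms take the values $x_0=2t$ and $t\pm s_j$, which we call $x_1,\dots,x_6$. We have
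$$2x_0^2+\sum_{i=1}^6x_i^2=14t^2+2S\le7(2t^2+S)\le7,$$
$$\tfrac12x_0^4+\sum_{i=1}^6x_i^4\le14t^4+12t^2S+2S^2\le\tfrac72(2t^2+S)^2\le\tfrac72 .$$
By the Cauchy–Schwarz inequality, $\sum_{i=0}^6|x_i|^3\le\sqrt{7\cdot7/2}=7/\sqrt2$. ∎

### A.2 Proof of Lemma 14

First let $U$ and $V$ be Haar distributed. Each entry then has fourth moment $3/(N(N+2))\le3/N^2$.

Let $Y$ have singular values $y_a$. By invariance, $\langle U,Y\rangle$ has the law of $\sum_a\xi_ay_aU_{aa}$, where the $\xi_a$ are independent random signs. Averaging over the signs and using the triangle inequality in $L^2$,
$$\mathbb E\langle U,Y\rangle^4\le3\,\mathbb E\Bigl(\sum_ay_a^2U_{aa}^2\Bigr)^2\le9N^{-2}\|Y\|^4 .$$

Now $\langle ULV^{\mathsf T},A\rangle=\langle U,AVL^{\mathsf T}\rangle$. If $\alpha_a$ and $\beta_b$ are the singular values of $A$ and $L$, then $\|AVL^{\mathsf T}\|^2$ has the law of $\sum_{a,b}\alpha_a^2\beta_b^2V_{ab}^2$. Its second moment is at most $3N^{-2}\|A\|^4\|L\|^4$. This proves the inequality for Haar measure.

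The left side of the inequality depends on the law only through $\mathbb E\,U^{\otimes4}$. The Haar mean lies in the convex hull of the compact set of all $U^{\otimes4}$ with $U$ orthogonal. By Carathéodory's theorem, a finitely supported law has the same mean. ∎

### A.3 Proof of Lemma 15

Let $\tau$ range over $2^{-j}$ for $j\ge2$, and put $p=2|\mathcal U|+1$. Let $\mathcal N_\tau$ be the set of sums of at most $\tau^{-2}$ vectors from $\pm\tau\,\mathcal U$. It has at most $p^{\tau^{-2}}$ elements.

For every unit $A$, some $A'\in\mathcal N_\tau$ satisfies $|\langle u,A-A'\rangle|\le\tau$ for all $u\in\mathcal U$. This is the greedy form of Maurey's argument. Start from $A'=0$. While some $u$ violates the condition, add $\pm\tau u$ to $A'$, with the sign of $\langle u,A-A'\rangle$. Each step lowers $\|A-A'\|^2$ by more than $\tau^2$, so there are at most $\tau^{-2}$ steps.

Let $Y(A,s)$ count, with multiplicity, the selected vectors $u$ such that $|\langle u,A\rangle|>s$. It is a sum of independent variables with values in $[0,b]$. Hence $\mathbb E\exp(Y/b)\le\exp(2\,\mathbb EY/b)$, and
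$$\Pr(Y\ge2\,\mathbb EY+bt)\le\exp(-t).$$
Apply this to $Y(A',2\tau)$ with $t=2\tau^{-2}\log p$, for every $\tau$ and every $A'\in\mathcal N_\tau$. The total probability of failure is at most $\sum_\tau p^{-\tau^{-2}}<1/3$. When there is no failure, every unit $A$ and every $\tau$ satisfy
$$Y(A,3\tau)\le Y(A',2\tau)\le2\,\mathbb EY(A,\tau)+2b\,\tau^{-2}\log p .$$

Finally, for $0\le x\le1$,
$$x^3\le216\sum_\tau\tau^3\mathbf 1_{x>3\tau},\qquad\sum_\tau\tau^3\mathbf 1_{x>\tau}\le\tfrac87x^3 .$$
Since $\sum_\tau\tau=1/2$, we obtain
$$f(A)\le216\sum_\tau\tau^3Y(A,3\tau)\le\tfrac{3456}{7}\,\mathbb Ef(A)+216\,b\log p ,$$
and $3456/7<500$. ∎

## References

1. G. Ballard, A. R. Benson, A. Druinsky, B. Lipshitz, O. Schwartz. Improving the numerical stability of fast matrix multiplication. *SIAM J. Matrix Anal. Appl.* 37 (2016), 1382–1418.
2. D. Bini, G. Lotti. Stability of fast algorithms for matrix multiplication. *Numer. Math.* 36 (1980), 63–72.
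3. P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. arXiv:1809.03255.
4. R. R. Castrapel, J. L. Gustafson. Precision improvement method for the Strassen/Winograd matrix multiplication method. US Patent 7,209,939, 2007.
5. M. B. Cohen. Improved spectral sparsification and Kadison–Singer for sums of higher-rank matrices. Talk, Banff International Research Station, 2016.
6. P. D'Alberto. The better accuracy of Strassen–Winograd algorithms (FastMMW). *Adv. Linear Algebra Matrix Theory* 4 (2014).
7. Z. Dai, L.-H. Lim. Numerical stability and tensor nuclear norm. *Numer. Math.* 155 (2023), 345–376.
8. J.-G. Dumas, C. Pernet, A. Sedoglavic. Strassen's algorithm is not optimally accurate. ISSAC 2024. arXiv:2402.05630.
9. J.-G. Dumas, C. Pernet, A. Sedoglavic. Towards automated generation of fast and accurate algorithms for recursive matrix multiplication. arXiv:2506.19405.
10. J. A. Grochow, C. Moore. Matrix multiplication algorithms from group orbits. arXiv:1612.01527.
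11. H. F. de Groote. On varieties of optimal algorithms for the computation of bilinear mappings II. *Theoret. Comput. Sci.* 7 (1978), 127–148.
12. O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Adv. Math.* 208 (2007), 798–823.
13. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
14. O. A. Malik, S. Becker. Randomization of approximate bilinear computation for matrix multiplication. arXiv:1905.07439.
15. A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182 (2015), 327–350.
16. E. Solomonik, M. Bläser. Simultaneous matrix multiplication by tensor contraction aggregation. arXiv:2610.26563.
17. V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13 (1969), 354–356.
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012), 389–434.
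19. S. Xie, S. Xie, Y. Cao, D. Ran, W. Yang, T. Xie. Fast matrix multiplication in fp8: Certified coefficient optimization and measured error. arXiv:2609.26077.
20. S. Xie, S. Xie, Y. Cao, D. Ran, W. Yang, T. Xie. Beyond accuracy: Prefix-invariant realizations of low-precision fast matrix multiplication. arXiv:2609.39816.
21. Precision complexity of algebraic computation: From border rank to quantization and dropout. arXiv:2612.21447. Its Section S4.5 tests worst-case signs on the seven terms of a single level, which is related to the first step in the proof of Theorem 8.
22. E. Karstadt, O. Schwartz. Matrix multiplication, a little faster. SPAA 2017.
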